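\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\area}{\operatorname{area}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Oh}{\operatorname{O}}
\newcommand{\kcsoma}{\textsl{$k$-KinClust1D-SD}}
\newcommand{\kcmax}{\textsl{$k$-KinClust1D-MD}}
\newcommand{\lev}{\textsl{LevelCover}}
\newcommand{\clus}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prob}[thm]{Problem}

\title{The complexity of kinetic clustering on the line}
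\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In kinetic clustering on the line, one is given an integer $k$ and the trajectories of $n$ points, and must split the points into $k$ clusters. The diameter of a cluster is the area swept by the smallest interval containing its points. We show that, for linear motions, the sum of the diameters can be minimized in polynomial time, with $k$ part of the input. Given exact arithmetic, the same holds for polynomial motions of any fixed degree in which no two points meet more than once. The condition on meetings cannot be relaxed: for quadratic motions there is no polynomial-time algorithm unless $\mathrm{FPT}=\mathrm{W}[1]$, and for cubic motions the problem is NP-hard. Minimizing the maximum diameter is NP-hard already for linear motions. This settles the complexity of both problems posed by Fernandes and Oshiro. If the clusters may change continuously over time, the sum can be minimized in polynomial time, given exact arithmetic, for every fixed degree and with no condition on meetings.
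\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A clustering divides a set into a few groups of nearby elements. When the elements move, points that are close at one instant may be far apart at the next, so a clustering has to be judged over a whole time interval. In this work, we determine the complexity of two such problems for points moving on the line.

In the model of Atallah~\cite{Ata85}, the position of each point is a polynomial in the time. In this model, Har-Peled~\cite{HP04} computed a fixed clustering, with more than $k$ clusters, whose radius is competitive at every instant. Another approach is to update the clusters as the points move, as Gao, Guibas, Hershberger, Zhang, and Zhu~\cite{GGH03} did with kinetic data structures~\cite{BGH99}.

Fernandes and Oshiro~\cite{FO15} considered a fixed $k$-clustering of points in linear motion on the line, and measured each cluster by the area between its leftmost and rightmost points. For the sum of these areas, they gave an algorithm that is polynomial for fixed $k$, and one that is polynomial for all $k$ but restricted to well-separated clusterings. For the maximum area, they gave a $(2.71+\eps)$-approximation. They left the complexity of both problems open, and also proposed to study clusters that change smoothly.

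In static clustering, the objective of a sum often has more structure than that of a maximum. Capoyleas, Rote, and Woeginger~\cite{CRW91} minimized sums of radii, diameters, and perimeters in the Euclidean plane for fixed $k$; see~\cite{MY17} for normed planes and~\cite{GGY26} for recent work on general metrics. With $k$ part of the input, polynomial-time algorithms in the Euclidean plane were found by Gibson, Kanade, Krohn, Pirwani, and Varadarajan~\cite{GKK12} for the sum of radii, and by Abrahamsen et al.~\cite{AAB18} for the sum of perimeters.

We show that, for the sum of the areas and trajectories of bounded degree, the dividing line is the number of times that two points may meet. If every pair meets at most once, the problem is solvable in polynomial time for every fixed degree, with $k$ part of the input (Theorem~\ref{thm:main}). For linear motions, the condition always holds and the algorithm uses only rational numbers. For higher degrees, we assume exact arithmetic, as explained in Section~\ref{sec:model}. For quadratic motions, where pairs meet at most twice, there is no polynomial-time algorithm unless $\mathrm{FPT}=\mathrm{W}[1]$ (Theorem~\ref{thm:quadratic}). For cubic motions, the problem is NP-hard (Theorem~\ref{thm:cubic}).

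Our algorithm is closest to that of Abrahamsen et al. Indeed, linear motions correspond to points in the plane, and the area of a cluster is half the perimeter of its convex hull in a certain non-Euclidean norm. From~\cite{GKK12,AAB18} we take the idea of a dynamic program over boxes whose sides cross few clusters. For higher degrees, however, the trajectories form a point set in three or more dimensions, where the section of a convex hull by a hyperplane can have many vertices. The new ingredient is an identity (Lemma~\ref{lemma:split}) that splits the area of a cluster between two boxes through a bounded number of its trajectories. This is the only part of the algorithm that needs the condition on meetings.

In Section~\ref{sec:model}, we state the model and the problems. Section~\ref{sec:sum} contains the algorithm and Section~\ref{sec:hard} the two lower bounds for the sum. In Section~\ref{sec:max}, we show that the maximum area is NP-hard to approximate within a factor smaller than $17/16$, even for linear motions. In Section~\ref{sec:smooth}, we define clusterings that change continuously and minimize their total area by a minimum cost flow.

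\section{The kinetic model and the problems}
\label{sec:model}

Fix an integer $\mu\geq 1$. A \emph{trajectory} is a polynomial of degree at most $\mu$, regarded as a function on the time interval $[0,1]$. The input is a set $S$ of $n$ distinct trajectories with rational coefficients. Two trajectories \emph{meet} at time $t$ if they have the same value at $t$. We call $S$ \emph{simple} if any two of its trajectories meet at most once in $[0,1]$. For $\mu=1$, every $S$ is simple.

Let $C$ be a nonempty finite set of trajectories or, more generally, a nonempty compact set in the $(\mu+1)$-dimensional space of trajectories. Its \emph{right side} and \emph{left side} are the functions
\[ R_C(t)=\max_{x\in C}x(t) \qquad\text{and}\qquad L_C(t)=\min_{x\in C}x(t). \]
The region between them is the \emph{span} of $C$. As in~\cite{FO15}, the \emph{diameter} of $C$ is the area of its span,
\[ \diam(C)=\int_0^1 \bigl(R_C(t)-L_C(t)\bigr)\,\mathrm{d}t , \]
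and $\diam(\emptyset)=0$. The diameter is monotone under inclusion, and $\diam(\conv C)=\diam(C)$. We write $\dist(x,y)=\diam(\{x,y\})=\int_0^1|x(t)-y(t)|\,\mathrm{d}t$. A \emph{$k$-clustering} is a partition of $S$ into at most $k$ \emph{clusters}.

\begin{prob}[\kcsoma]
Given $S$ and $k$, find a $k$-clustering of $S$ whose sum of diameters is minimum.
\end{prob}

\begin{prob}[\kcmax]
Given $S$ and $k$, find a $k$-clustering of $S$ whose largest diameter is minimum.
\end{prob}

For $\mu=1$, diameters are rational and can be computed in polynomial time. For $\mu\geq2$, they are algebraic numbers. By \emph{exact arithmetic} we mean the customary assumption that sums and differences of these numbers can be compared in unit time. Without it, our algorithms can be run on rounded values. They then find a solution within an additive error $2^{-b}$ of the optimum, in time polynomial in $b$ and in the input size. Our lower bounds hold even for algorithms of this kind.

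We use the following form of submodularity throughout.

\begin{lemma}\label{lemma:submodular}
If $\emptyset\neq T\subseteq W\cap Z$, then $\diam(W\cup Z)\leq \diam(W)+\diam(Z)-\diam(T)$.
\end{lemma}
\begin{proof}
At every time, $R_{W\cup Z}=R_W+R_Z-\min(R_W,R_Z)\leq R_W+R_Z-R_T$. Likewise, $L_{W\cup Z}\geq L_W+L_Z-L_T$. Subtract and integrate.
\end{proof}

\section{Minimizing the sum of the diameters}
\label{sec:sum}

We use the positions at the times $0,1/\mu,2/\mu,\ldots,1$ as the coordinates of a trajectory. A \emph{cut} is a pair $(\tau,c)$, where $\tau$ is one of these times and no trajectory of $S$ is at position $c$ at time $\tau$. It \emph{separates} the \emph{low} trajectories, with $x(\tau)<c$, from the \emph{high} ones, with $x(\tau)>c$. A \emph{box} is a product of closed intervals, one in each coordinate, whose endpoints define cuts. We say that these $2(\mu+1)$ cuts \emph{bound} the box. A cluster is \emph{open} at a set $X$ if it has a trajectory in $X$ and a trajectory outside $X$.

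We first show that an optimal clustering admits a hierarchy of boxes, each with few open clusters. Then we show that, for simple $S$, a few trajectories are enough to represent an open cluster.

\subsection{A hierarchy of boxes}

In this subsection, $S$ need not be simple. Let $\clus^*$ be an optimal $k$-clustering of $S$ for the \kcsoma.

\begin{lemma}\label{lemma:packing}
For every box $B$, we have $\sum_{C\in\clus^*}\diam(B\cap\conv C)\leq\diam(B)$.
\end{lemma}
\begin{proof}
Let $C_1,\ldots,C_p$ be the clusters whose convex hulls intersect $B$. Merging them gives another $k$-clustering, so $\sum_i\diam(C_i)\leq\diam(\bigcup_i C_i)$. Now add the hulls to $B$ one at a time, and apply Lemma~\ref{lemma:submodular} with $T=B\cap\conv C_i$. This gives
\[ \sum_i\diam(C_i)\ \leq\ \diam\Bigl(B\cup\bigcup_i\conv C_i\Bigr)\ \leq\ \diam(B)+\sum_i\bigl(\diam(C_i)-\diam(B\cap\conv C_i)\bigr).\qedhere \]
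\end{proof}

A \emph{hierarchy} is a finite binary tree of boxes with three properties. The root contains $S$, each internal box is divided into its two children by a cut, and each leaf contains at most one trajectory of $S$.

\begin{lemma}\label{lemma:hierarchy}
There is a number $r$, depending only on $\mu$, and a hierarchy such that, for each box $B$ in it, at most $r$ clusters of $\clus^*$ are open at $S\cap B$.
\end{lemma}
\begin{proof}
All norms on the space of trajectories are equivalent. Hence there are constants $\Lambda$ and $\kappa$, depending only on $\mu$, as follows. A box whose longest side is $w$ has diameter at most $\Lambda w$, and any two trajectories $x$ and $y$ differ in each coordinate by at most $\kappa\dist(x,y)$.

Take as the root any box that contains $S$. Its boundary misses all the hulls $\conv C$. Suppose that a box $B$ contains at least two trajectories of $S$, and let its longest side have length $w$ and coordinate $\tau$. Project the sets $B\cap\conv C$, for $C\in\clus^*$, onto this coordinate. By Lemma~\ref{lemma:packing}, the resulting intervals have total length at most $\kappa\Lambda w$. So a positive measure of the values $c$ in the middle third of the side lie in at most $3\kappa\Lambda$ of the intervals. Choose such a value for which $(\tau,c)$ is a cut, and divide $B$ by it. The common facet of the two children intersects at most $3\kappa\Lambda$ hulls. Along any branch, all side lengths tend to zero, so the process stops.

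Every facet of a box in the hierarchy lies in a facet of the root or in one of these common facets. If $C$ is open at $S\cap B$, then $\conv C$ intersects a facet of $B$. Thus $r=\lfloor 6(\mu+1)\kappa\Lambda\rfloor$ suffices.
\end{proof}

The hierarchy is used only in the analysis, and its depth does not matter.

\subsection{Splitting a cluster}

From now until the end of the section, $S$ is simple. Call a time \emph{generic} if it is not one of the times $i/\mu$ and no two trajectories of $S$ meet at it. All but finitely many times are generic.

Let $Z\subseteq S$ be nonempty. As $t$ goes through the generic times, the rightmost trajectory of $Z$ changes finitely many times, and this defines a sequence of trajectories. The leftmost trajectory defines a second sequence. A \emph{corner} of $Z$ is a pair of consecutive entries in one of the two sequences. An \emph{end} of $Z$ is a first or last entry of one of them, so there are at most four ends. If a subset of $Z$ contains an end of $Z$, or both members of a corner of $Z$, then these are an end or a corner of the subset as well.

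\begin{lemma}\label{lemma:cut}
A cut separates at most four corners of $Z$. Let $E$ consist of the members of these corners and the ends of $Z$. If, at a generic time $t$, the cut separates $x\in Z$ from the rightmost trajectory of $Z$, then $x(t)\leq R_E(t)$. If it separates $x$ from the leftmost one, then $x(t)\geq L_E(t)$.
\end{lemma}
\begin{proof}
Let the cut be $(\tau,c)$. We may assume that $Z$ has both low and high trajectories. We consider the right side and the times after $\tau$, as the other three cases are symmetric.

At times close to $\tau$, the rightmost trajectory is high. Suppose that a low trajectory is the rightmost at a generic time $t'>\tau$. Then it has met every high trajectory of $Z$ between $\tau$ and $t'$. Since $S$ is simple, it stays to the right of all of them until time $1$. Hence there is a time $t^*\in(\tau,1]$ such that the rightmost trajectory is high before $t^*$ and low after $t^*$. So this case accounts for at most one separated corner.

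Let $b$ be the rightmost trajectory just before $t^*$. If $t^*<1$, let $a$ be the rightmost one just after $t^*$. Both belong to $E$. If $t>t^*$, then $x$ is high and, as we saw, $x(t)<a(t)$. If $\tau<t<t^*$, then $x$ is low. So $x$ is to the left of $b$ both at time $\tau$ and just before $t^*$. As they cannot meet twice, $x(t)<b(t)$.
\end{proof}

For a box $B$, let $T(Z,B)$ consist of the ends of $Z$ and the members of all corners of $Z$ separated by some cut that bounds $B$. By Lemma~\ref{lemma:cut}, this is a nonempty set of at most $s=4+16(\mu+1)$ trajectories.

We say that $(Z,T)$ is a \emph{piece} at $X\subseteq S$ if $Z\setminus X\subseteq T\subseteq Z$, and every trajectory of $T\cap X$ either is an end of $Z$ or forms a corner of $Z$ with a trajectory outside $X$. In particular, $(Z,\emptyset)$ is a piece at $X$ whenever $Z\subseteq X$. One should think of $Z$ as the part of a cluster that lies in $X$, together with a small set $T$ that represents the rest.

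\begin{lemma}\label{lemma:split}
Let a cut divide a box $B$ into $B_1$ and $B_2$, and let $X=S\cap B$ and $X_i=S\cap B_i$. Let $(Z,T)$ be a piece at $X$, and let $I=\{i: Z\cap X_i\neq\emptyset\}$ be nonempty. For $i\in I$, set
\[ T_i=T(Z,B_i),\qquad Z_i=(Z\cap X_i)\cup T_i,\qquad\text{and}\qquad W=T\cup\bigcup_{i\in I}T_i . \]
Then $(Z_i,T_i)$ is a piece at $X_i$, and
\begin{equation}\label{eq:split}
\diam(Z)=\diam(W)+\sum_{i\in I}\bigl(\diam(Z_i)-\diam(T_i)\bigr).
\end{equation}
\end{lemma}
\begin{proof}
A trajectory of $T_i\cap X_i$ is an end of $Z$, or belongs to a corner separated by a cut that bounds $B_i$. In the second case, the other member of the corner is in $T_i$ and outside $X_i$. These ends and corners are also ends and corners of $Z_i$, so $(Z_i,T_i)$ is a piece at $X_i$.

Next we show that
\begin{equation}\label{eq:inside}
W\cap X_i\subseteq T_i .
\end{equation}
Let $x\in W\cap X_i$. If $x$ is an end of $Z$, then $x\in T_i$. Otherwise, it is enough to show that $x$ forms a corner of $Z$ with a trajectory outside $B_i$. For $x\in T$, this follows from the definition of a piece. For $x\in T_{3-i}$, it belongs to a corner separated by a cut that bounds $B_{3-i}$. That cut either bounds $B$ or divides $B$. In both cases, all of $B_i$ lies on the same side of it as $x$, so the other member of the corner is outside $B_i$. This proves~\eqref{eq:inside}.

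We claim that, at every generic time,
\begin{equation}\label{eq:pointwise}
R_Z=R_W+\sum_{i\in I}(R_{Z_i}-R_{T_i}).
\end{equation}
Let $a$ be the rightmost trajectory of $Z$ at that time. If $a\notin X_i$, then a cut that bounds $B_i$ separates $a$ from all of $Z\cap X_i$, and Lemma~\ref{lemma:cut} gives $R_{Z_i}=R_{T_i}$. The same equality clearly holds if $a\in T_i$. So, if $a\in W$, then every term of the sum is zero by~\eqref{eq:inside}, and $R_Z=R_W$.

Suppose now that $a\notin W$. As $Z\setminus X\subseteq T$, we have $a\in X_i$ for exactly one $i$. The sum then equals $R_Z-R_{T_i}$. By~\eqref{eq:inside}, each trajectory of $W\setminus T_i$ is outside $B_i$, so it is separated from $a$ by a cut that bounds $B_i$. Lemma~\ref{lemma:cut} gives $R_W=R_{T_i}$, which proves~\eqref{eq:pointwise}.

The same identity holds for the left sides. Subtracting and integrating gives~\eqref{eq:split}.
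\end{proof}

\subsection{The dynamic program}

Let $\cX$ be the family of the nonempty sets $S\cap B$, where $B$ is a box. It has $\Oh(n^{2\mu+2})$ members, which can be listed after sorting $S$ by each coordinate.

A \emph{state} is a triple $(X,\cT,j)$, where $X\in\cX$, $0\leq j\leq k$, and $\cT$ is a list of at most $r$ nonempty subsets of $S$, each of size at most $s$. A \emph{solution} for this state consists of a set $Z_T\supseteq T$ for each entry $T$ of $\cT$, and of at most $j$ \emph{further} sets. All these sets are subsets of $S$, and together they must cover $X$. They need not be disjoint. The \emph{cost} of the solution is the sum of the diameters of the further sets plus
\[ \sum_{T\in\cT}\bigl(\diam(Z_T)-\diam(T)\bigr). \]

We define a value for each state, by induction on $|X|$. A minimum over an empty set is $\infty$. For $X=\{x\}$, let
\[
\val(X,\cT,j)=\begin{cases}
0, & \text{if } j\geq1,\\
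\min_{T\in\cT}\bigl(\diam(T\cup\{x\})-\diam(T)\bigr), & \text{if } j=0.
\end{cases}
\]
For $|X|\geq2$, consider all the ways of choosing
\begin{itemize}
\item two states $(X_1,\cT_1,j_1)$ and $(X_2,\cT_2,j_2)$ such that $X_1$ and $X_2$ partition $X$, and
\item a partition of the entries of $\cT$, $\cT_1$, and $\cT_2$ into \emph{groups}, each with at most one entry from each list, such that at most $j-j_1-j_2$ groups have no entry from $\cT$.
\end{itemize}
For a group $G$, let $W_G$ be the union of its entries. Let $T_G$ be its entry from $\cT$, or $\emptyset$ if it has none. We set
\begin{equation}\label{eq:rec}
\val(X,\cT,j)=\min\Bigl\{\val(X_1,\cT_1,j_1)+\val(X_2,\cT_2,j_2)+\sum_G\bigl(\diam(W_G)-\diam(T_G)\bigr)\Bigr\},
\end{equation}
where the minimum is over all these choices. Note that the value does not increase with $j$.

\begin{lemma}\label{lemma:sound}
Every state of finite value has a solution whose cost is at most this value.
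\end{lemma}
\begin{proof}
This is clear for $|X|=1$. Otherwise, take a choice that attains the minimum in~\eqref{eq:rec} and, by induction, solutions for its two states. Keep their further sets. For each group $G$, let $Z_G$ be the union of $W_G$ and the sets $Z_T$ that these solutions assign to the entries of $G$. By Lemma~\ref{lemma:submodular},
\[ \diam(Z_G)\leq\diam(W_G)+\sum_T\bigl(\diam(Z_T)-\diam(T)\bigr), \]
where $T$ runs over the entries of $G$ from $\cT_1$ and $\cT_2$. If $G$ has an entry from $\cT$, assign $Z_G$ to that entry. Otherwise, make $Z_G$ a further set. The result covers $X$, has at most $j$ further sets, and costs at most the right-hand side of~\eqref{eq:rec}.
\end{proof}

\begin{lemma}\label{lemma:complete}
Let $\clus^*$ be an optimal $k$-clustering of $S$. Then $\val(S,\emptyset,k)\leq\sum_{C\in\clus^*}\diam(C)$.
\end{lemma}
\begin{proof}
Take the hierarchy of Lemma~\ref{lemma:hierarchy}. For each of its boxes $B$, and each cluster $C$ that intersects $X=S\cap B$, we define a piece $(Z,T)$ at $X$ with $Z\cap X=C\cap X$. If $C\subseteq X$, the piece is $(C,\emptyset)$. This covers the root. The pieces of the open clusters are defined from the top down. If one child of $B$ contains all of $X$, it inherits the pieces of $B$. Otherwise, for a cluster that is open at $X_i$, we take the piece $(Z_i,T_i)$ given by Lemma~\ref{lemma:split}.

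For a box with $X\neq\emptyset$, let $\cT$ list the sets $T$ of the open clusters, and let $j$ be the number of clusters contained in $X$. Then $(X,\cT,j)$ is a state. We prove, from the leaves up, that
\begin{equation}\label{eq:claim}
\val(X,\cT,j)\leq\sum\bigl(\diam(Z)-\diam(T)\bigr),
\end{equation}
where the sum is over the pieces of all clusters that intersect $X$.

At a leaf, $X=\{x\}$. Either $\{x\}$ is a cluster and $j=1$, or the only piece has $Z=T\cup\{x\}$. In both cases, \eqref{eq:claim} holds. If one child contains all of $X$, there is nothing to prove.

Otherwise, use the states of the two children in~\eqref{eq:rec}. A cluster contained in $X_1$ or $X_2$ has the same piece at $B$ and at that child. Any other cluster that intersects $X$ is open at each $X_i$ that it intersects. Let its entries in the three lists form one group $G$. The groups with no entry from $\cT$ correspond to the clusters that are contained in $X$ and intersect both children, so there are exactly $j-j_1-j_2$ of them. Moreover, $W_G$ is the set $W$ of Lemma~\ref{lemma:split}. By~\eqref{eq:split}, the term of the cluster in~\eqref{eq:claim} equals $\diam(W_G)-\diam(T_G)$ plus its terms at the children. So~\eqref{eq:claim} follows by induction. At the root, it gives the lemma.
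\end{proof}

\begin{thm}\label{thm:main}
For linear motions, the \kcsoma{} can be solved in polynomial time. For every fixed $\mu$, given exact arithmetic, it can be solved in polynomial time for simple sets of trajectories of degree at most $\mu$. In both statements, $k$ is part of the input.
\end{thm}
\begin{proof}
We may assume that $k\leq n$. As $r$ and $s$ depend only on $\mu$, there are polynomially many states, and~\eqref{eq:rec} is a minimum over polynomially many choices. So we can compute all values, and trace back the solution of Lemma~\ref{lemma:sound} for the state $(S,\emptyset,k)$. This solution covers $S$ by at most $k$ sets. Keeping each trajectory in only one of them increases no diameter, and gives a $k$-clustering that is optimal by Lemma~\ref{lemma:complete}.

Every finite value is a signed sum of $\Oh(n)$ diameters of sets of at most $3s$ trajectories. For $\mu=1$, it is therefore a rational number of polynomial length.
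\end{proof}

\section{Points that meet more than once}
\label{sec:hard}

We now show that Theorem~\ref{thm:main} does not extend to sets that are not simple. In this section, the time interval is $[-2,3]$. An affine change of time brings it to $[0,1]$ and divides all diameters by $5$. Both lower bounds go through the following problem, in which all numbers are positive integers written in unary.

\begin{prob}[\lev]
We are given a graph without loops or parallel edges, a multiplicity $w(e)$ for each edge $e$, a demand $d(e,v)$ for each edge $e$ and endpoint $v$ of $e$, and numbers $m$ and $\theta$. For a set $F$ of edges, let
\[ \cost(F)=\sum_v\max\{d(e,v): v\in e\in F\}, \]
where an empty maximum is $0$. Decide whether there is a set $F$ with $w(F)\geq m$ and $\cost(F)\leq\theta$.
\end{prob}

\subsection{From levels to clusters}

The idea is to force one large cluster whose span has a notch for each vertex. Each edge gives trajectories that stick slightly out of two notches, and each of them either joins the large cluster or stays alone.

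A \emph{pin} is a position $y$ with $|y|\geq1$ at a time $\tau\in[-1,2]$. It is a \emph{right pin} if $y>0$ and a \emph{left pin} otherwise. Let $\Gamma\geq1$. A trajectory $x$ \emph{clears} a right pin if $x(\tau)\leq y-1/\Gamma$, and it clears a left pin if $x(\tau)\geq y+1/\Gamma$. A \emph{frame} for a graph, with \emph{tolerance} $\xi$ and \emph{size} $\Gamma$, consists of a pin $(y_v,\tau_v)$ and numbers $\sigma_v$ and $a_v\geq1/\Gamma$ for each vertex $v$, and of the following trajectories.
\begin{itemize}
\item[(F1)] For each vertex $v$, there are two trajectories through the pin of $v$, with velocities $\sigma_v+a_v$ and $\sigma_v-a_v$ there. They clear all other pins.
\item[(F2)] For each edge $e$, there is a trajectory $p_e$ that passes through the pin of each endpoint $v$ of $e$, with velocity within $\xi a_v$ of $\sigma_v$. It clears all other pins.
\end{itemize}
All these data are rational, the times $\tau_v$ are at least $1/\Gamma$ apart, and the coefficients of the trajectories are at most $\Gamma$ in absolute value.

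\begin{lemma}\label{lemma:frame}
Let $\mu\geq2$. Suppose that we are given an instance of \lev{} and a frame for its graph, with tolerance $\xi=1/(100\theta)$ and size $\Gamma$. Then, in time polynomial in their length and in $\Gamma$, we can compute an instance of the \kcsoma{} of degree at most $\mu$ and a rational threshold. The optimum is below the threshold if the answer to \lev{} is yes, and above it otherwise. In both cases, it differs from the threshold by at least an inverse polynomial.
\end{lemma}
\begin{proof}
We write $\poly$ for positive quantities bounded by a fixed polynomial in $\Gamma$ and in the length of the instance. They do not depend on the number $\eps$ below, which is chosen last. We may assume that $m$ is at most the total multiplicity.

\emph{The core.} Let $K_0$ consist of the zero trajectory, the trajectories of (F1), and the trajectories
\[ p_e(t)\pm\frac{(t-\tau_u)(t-\tau_v)}{18\Gamma} \]
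for each edge $e=uv$. Given a pin, every member of $K_0$ either passes through it or stays at least $1/(2\Gamma)$ on its inner side. Let $\sigma_v+a_v^+$ and $\sigma_v-a_v^-$ be the largest and smallest velocities at the pin of $v$, among the members of $K_0$ through it. By (F1), $a_v^\pm\geq a_v$. For a right pin and $|z|\leq1/\poly$, we have
\begin{equation}\label{eq:notch}
R_{K_0}(\tau_v+z)=y_v+\sigma_vz+\max(a_v^+z,\,-a_v^-z)\pm\poly\cdot z^2 ,
\end{equation}
and the left side has the mirrored form at a left pin. Let $c_v=(1/a_v^++1/a_v^-)/2$.

\emph{The candidates.} For each edge $e$, take an affine function $f_e$ with rational coefficients as follows. At each endpoint $v$ of $e$, the value $f_e(\tau_v)$ has the sign of $y_v$, and $c_vf_e(\tau_v)^2$ is within a factor $1\pm\xi$ of $d(e,v)$. These values lie between $1/\poly$ and $\poly$ in absolute value. So there is a $\zeta=1/\poly$ such that the functions $f_e+j\zeta$, for $1\leq j\leq w(e)$, have the same properties with $2\xi$ in place of $\xi$. The \emph{candidates} of $e$ are the trajectories
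\[ p_e+\eps(f_e+j\zeta),\qquad 1\leq j\leq w(e), \]
where $\eps$ is a sufficiently small inverse polynomial. Let $Q$ be the set of all candidates. For $Q'\subseteq Q$, let $F(Q')$ be the set of the edges that have a candidate in $Q'$. We claim that
\begin{equation}\label{eq:excess}
\diam(K_0\cup Q')-\diam(K_0)=(1\pm5\xi)\,\eps^2\cost(F(Q')).
\end{equation}

The two members of $K_0$ associated with $e$ enclose $p_e$. Hence a candidate of $e$ stays in the span of $K_0$, except in windows of length $\poly\cdot\eps$ around its two pins. The windows of different pins are disjoint. Consider the window of a right pin $v$, the other case being symmetric. There the candidates of the edges at $v$ are positive, so they affect only the right side. Each of them has the form
\[ y_v+\sigma_vz+\eps h+\beta z\pm\poly\cdot\eps^2,\qquad |\beta|\leq\xi a_v, \]
where $h>0$ is the value of $f_e+j\zeta$ at $\tau_v$. Let $h^*$ be the largest such $h$ among the candidates in $Q'$. Up to the error term, their maximum lies between the two functions $y_v+\sigma_vz+\eps h^*\pm\xi a_v|z|$. By~\eqref{eq:notch}, the area that they add to the span lies between the two values
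\[ \frac{(\eps h^*)^2}{2}\Bigl(\frac1{a_v^+\pm\xi a_v}+\frac1{a_v^-\pm\xi a_v}\Bigr), \]
up to an error $\poly\cdot\eps^3$. These values are within a factor $1\pm2\xi$ of $c_v(\eps h^*)^2$. Also, $c_v(h^*)^2$ is within a factor $1\pm2\xi$ of the largest demand at $v$ in $F(Q')$. Summing over the pins proves~\eqref{eq:excess}.

Two candidates of the same edge are at distance at least $\eps\zeta$. For different edges $e$ and $e'$, the trajectory $p_e$ passes through a pin that $p_{e'}$ clears, so $\dist(p_e,p_{e'})\geq1/\poly$. Thus, for small $\eps$, any two candidates are at distance at least $(\theta+1)\eps^2$.

\emph{The instance.} Let $k=|Q|-m+1$. For each $x\in K_0$, subdivide the segment from $0$ to $x$ in the space of trajectories into steps of length at most $\eps^2/(10k)$. Let $K$ be the set of all subdivision points, endpoints included. It has polynomial size and the same span as $K_0$. The instance is $S=K\cup Q$.

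Suppose that $w(F)\geq m$ and $\cost(F)\leq\theta$. Put $K$ and all candidates of the edges of $F$ in one cluster, and leave the other candidates alone. This is a $k$-clustering and, by~\eqref{eq:excess}, its sum of diameters is at most $\diam(K)+(\theta+0.05)\eps^2$.

Conversely, suppose that some $k$-clustering has sum at most $\diam(K)+(\theta+0.5)\eps^2$. While two clusters intersect $K$, some two clusters contain consecutive subdivision points. Merge them. By Lemma~\ref{lemma:submodular}, the sum grows by at most $\eps^2/(10k)$ at each step. In the end, one cluster has the form $K\cup Q'$ and the sum is at most $\diam(K)+(\theta+0.6)\eps^2$. Each of the other clusters has diameter less than $(\theta+1)\eps^2$, so it holds only one candidate. Therefore $w(F(Q'))\geq|Q'|\geq|Q|-(k-1)=m$. If $\cost(F(Q'))\geq\theta+1$, then~\eqref{eq:excess} would give an excess of at least $(\theta+0.9)\eps^2$. So $\cost(F(Q'))\leq\theta$.

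As the threshold, take a rational number within $\eps^2/10$ of $\diam(K)+(\theta+0.25)\eps^2$.
\end{proof}

\subsection{Cubic motions}

A cubic can touch any right pin and any left pin, so it can represent any edge of a bipartite graph.

\begin{thm}\label{thm:cubic}
The \kcsoma{} is NP-hard for trajectories of degree at most three.
\end{thm}
\begin{proof}
Given a bipartite graph and an integer $b$, it is NP-hard to decide whether the graph contains $K_{b,b}$~\cite{Joh87}. It does if and only if some set of at most $2b$ vertices spans at least $b^2$ edges. This is an instance of \lev{} with unit demands and multiplicities, $\theta=2b$, and $m=b^2$. We construct a frame for it.

Let $N$ be the number of vertices and $g=1/(4N)$. Give the vertices of one class right pins at position $1$, at times in $[-1,-3/4]$. Give the others left pins at position $-1$, at times in $[7/4,2]$. Choose the times at least $g$ apart, and let $\sigma_v=0$ and $a_v=g/20$.

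For (F1) at a right pin $v$, take $1-(t-\tau_v)(t-\tau_v\pm g/2)/10$. These two trajectories are at most $1-g^2/20$ at the other right pins, and positive at the left pins. For a left pin, change the sign.

For an edge with right pin $u$ and left pin $v$, let $z=(t-\tau_u)/(\tau_v-\tau_u)$ and
\[ p_{uv}=1-2z^2(3-2z)=-1+2(1-z)^2(1+2z). \]
This cubic passes through both pins with velocity zero. At the time of any pin we have $-0.1\leq z\leq1.1$, so it stays $\Omega(g^2)$ on the inner side of every other pin. We thus have a frame of tolerance zero and size $\Oh(N^2)$, and Lemma~\ref{lemma:frame} applies.
\end{proof}

\subsection{Quadratic motions}

For quadratic motions, we construct frames only for some planar graphs. We start from the following problem. We are given the $\ell\times\ell$ grid graph, with $\ell\geq2$, and a relation $P_e\subseteq\{1,\ldots,D\}^2$ for each edge $e$. We must assign values in $\{1,\ldots,D\}$ to the vertices so that all relations hold. This problem contains Marx's Grid Tiling, and hence is W[1]-hard with parameter $\ell$~\cite[Section~14.4.1]{CFK15}.

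Number the grid edges from $0$ to $E-1$, and let $w_e=E2^E+2^e$ and $M=2DE+1$. We build a graph $H$ on the \emph{grid vertices} and some new \emph{option vertices}. For each grid edge $e=uv$ and each pair $(a,b)\in P_e$, create an option vertex and join it to $u$ and $v$. These two edges have multiplicity $w_e$. Their demands at $u$ and $v$ are $a\deg(u)$ and $b\deg(v)$, where the degrees are those in the grid. Both have demand $2w_eM+2D-a-b$ at the option vertex. Finally, let $m=2\sum_ew_e$ and $\theta=Mm+2DE$. This instance of \lev{} has unary length $2^{\Oh(\ell^2)}D^{\Oh(1)}$.

\begin{lemma}\label{lemma:grid}
The grid has a satisfying assignment if and only if the answer to this instance of \lev{} is yes.
\end{lemma}
\begin{proof}
Suppose that $F$ consists of both edges of exactly one option vertex for each grid edge. Then $w(F)=m$. The options propose $\deg(u)$ values $a_{u,1},a_{u,2},\ldots$ for each grid vertex $u$, and
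\[ \cost(F)=\theta+\sum_u\Bigl(\deg(u)\max_ia_{u,i}-\sum_ia_{u,i}\Bigr). \]
So $\cost(F)\leq\theta$ exactly when the proposals agree at every grid vertex. It remains to show that every $F$ with $w(F)\geq m$ and $\cost(F)\leq\theta$ has this form.

Let $n_e$ be the number of options of $e$ that $F$ touches, and let $m'=2\sum_en_ew_e$. We have $m\leq w(F)\leq m'$ and $Mm'\leq\cost(F)<M(m+1)$. Hence $m'=m=w(F)$, and $F$ contains both edges of each option that it touches. Moreover,
\[ \sum_en_e(E2^E+2^e)=E\cdot E2^E+2^E-1 . \]
The left-hand side is too large if $\sum_en_e>E$, and too small if $\sum_en_e<E$. Thus $\sum_en_e=E$ and $\sum_en_e2^e=2^E-1$. Carrying two equal powers of two into one reduces the number of terms, and the binary expansion of $2^E-1$ already has $E$ terms. So every $n_e$ equals $1$.
\end{proof}

\begin{lemma}\label{lemma:quadratic-frame}
Let $N$ be the number of vertices plus the number of edges of $H$. For every rational $0<\xi<1$, we can construct in polynomial time a frame for $H$ with quadratic trajectories, tolerance $\xi$, and size polynomial in $N/\xi$.
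\end{lemma}
\begin{proof}
Let $g=\gamma\xi/N^2$ and $\eta=\gamma\xi g^2/N$, where $\gamma>0$ is a sufficiently small absolute rational constant.

\emph{The layout.} We give each vertex of $H$ a side, right or left, and a \emph{place} in $[1,2]$. The two color classes of the grid are the right and the left grid vertices. List the grid vertices row by row, reversing every other row, and put the $i$th one at the place $1+i/(\ell^2+1)$. Call a grid edge \emph{right} if it lies within a row or joins a row $2i-1$ to the row $2i$, and \emph{left} otherwise. Two grid edges of the same side do not \emph{cross}, that is, their endpoints do not strictly alternate.

The options of a right grid edge are right vertices, and we put them next to its left endpoint. The options of a left grid edge are left vertices, and we put them next to its right endpoint. The options next to a grid vertex at the place $s$ receive distinct places $s+jg$, with $1\leq j\leq N$. So every option has a \emph{rung}, which joins it to the nearby grid vertex of the other side, and a \emph{chord}, which joins it to a grid vertex of its own side. Among the options next to a given grid vertex, put first those whose chords lead to smaller places and then the others. Within each of the two kinds, sort them by decreasing place of the other endpoint. Then no two chords of the same side cross.

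\emph{The pins.} A right vertex at the place $s$ has time $s$, and a left vertex at the place $s$ has time $-1/s$. Let $g_v=g/4$ for an option and $g_v=1/(16N)$ for a grid vertex. Every other vertex on the side of $v$ has its time at least $g_v$ away from $\tau_v$.

For a chord $e=uv$, let $\phi_e(t)=(t-\tau_u)(t-\tau_v)$. For a vertex $v$, let $z_v=\sum_e|\phi_e(\tau_v)|\leq N$, where the sum is over the chords on the side of $v$. Let $q(t)=1+t^2$, and set
\[ y_v=\pm\bigl(q(\tau_v)+\eta z_v\bigr),\qquad \sigma_v=\pm q'(\tau_v),\qquad a_v=g_v/20, \]
with the plus sign for right vertices and the minus sign for left vertices.

\emph{Condition (F1).} For a right vertex $v$, take
\[ q(t)+\eta z_v-(t-\tau_v)(t-\tau_v\pm g_v/2)/10 . \]
At another right pin, these are at most $q+\eta N-g_v^2/20\leq q-g_v^2/40$. At the left pins, they are positive. For a left vertex, change the sign.

\emph{Chords.} Let $e$ be a right chord. Any other right chord $e'$ does not cross $e$, so there is a sign $\delta_{e'}\in\{-1,1\}$ such that $\delta_{e'}\phi_{e'}\geq0$ at both pins of $e$. Let
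\[ p_e=q+\eta\sum_{e'\neq e}\delta_{e'}\phi_{e'} . \]
This trajectory passes through both pins of $e$. At any other right pin $v$, it is at most $y_v-\eta|\phi_e(\tau_v)|\leq y_v-\eta g^2$. At the left pins, it is positive. Its velocity differs from that of $q$ by $\Oh(\eta N)$, which is at most $\xi g/80\leq\xi a_v$ for every $v$. For a left chord, change the sign.

\emph{Rungs.} Consider the rung of an option $o$ at the place $s$, and let $v$ be its other endpoint. Since $(t-s)^2+(st+1)^2=q(s)q(t)$, we can define
\[ \rho_s(t)=q(t)-\frac{2(t-s)^2}{q(s)}=-q(t)+\frac{2(st+1)^2}{q(s)} . \]
This quadratic is tangent to $q$ at time $s$ and to $-q$ at time $-1/s$. One of these times is $\tau_o$, and the other is within $Ng$ of $\tau_v$. So $\rho_s$ misses the pin of $o$ by at most $\eta N$, and that of $v$ by $\Oh(N^2g^2)$. As $|\tau_o-\tau_v|\geq3/2$, there is a trajectory
\[ p_{ov}(t)=\rho_s(t)+\alpha+\beta(t-\tau_o)^2,\qquad |\alpha|\leq\eta N,\quad \beta=\Oh(N^2g^2), \]
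through both pins. Its velocity at the pin of $o$ is exactly $\sigma_o$. At the pin of $v$, it differs from $\sigma_v$ by $\Oh(Ng)$, which is at most $\xi a_v=\xi/(320N)$.

At another pin on the side of $o$, with time $t$, the trajectory $\rho_s$ is on the inner side by at least $\frac25(t-\tau_o)^2$, and $|t-\tau_o|\geq g/4$. This margin dominates the two correction terms and leaves $\Omega(g^2)$. Every other pin on the side of $v$ has its place at least $1/(4N)$ away from $s$. There the margin of $\rho_s$ is $\Omega(1/N^2)$, which dominates the corrections $\Oh(N^2g^2)$.

All coefficients are bounded by a constant, and all margins are $\Omega(\eta g^2)$. So we have a frame of size $\Oh(1/(\eta g^2))$.
\end{proof}

\begin{thm}\label{thm:quadratic}
Unless $\mathrm{FPT}=\mathrm{W}[1]$, there is no polynomial-time algorithm for the \kcsoma{} with trajectories of degree at most two.
\end{thm}
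\begin{proof}
Lemmas~\ref{lemma:frame}, \ref{lemma:grid}, and~\ref{lemma:quadratic-frame} turn an instance of the grid problem into an instance of the \kcsoma{} in time $2^{\Oh(\ell^2)}D^{\Oh(1)}$. A polynomial-time algorithm for the latter would solve the grid problem within a bound of the same form, and this would put a W[1]-hard problem in FPT.
\end{proof}

\section{Minimizing the maximum diameter}
\label{sec:max}

We return to the time interval $[0,1]$. For the maximum diameter, even linear motions are hard. As in the reductions for static clustering in the plane~\cite{FG88}, we draw a graph so that only its small connected subgraphs make good clusters.

A \emph{grid graph} is a finite subset of $\mathbb{Z}^2$ in which two points are adjacent if they are at Euclidean distance one. Van Bevern et al.~\cite{BBB17} proved that it is NP-hard to decide whether a grid graph can be partitioned into paths with three vertices. Their reduction produces the coordinates of the graph.

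We may assume that the graph has no $4$-cycle. To see this, scale it by four and replace each edge $uv$ by a path $u,a,b,c,v$. The result is a grid graph without $4$-cycles, and each replacement preserves the answer. Indeed, if a partition does not use $uv$, we add the triple $abc$, and if it has a path $wuv$, we replace it by $wua$ and $bcv$. Conversely, $b$ lies in $abc$ or, by symmetry, in $bcv$, in which case $a$ lies in a path $wua$. So both changes can be undone.

\begin{thm}\label{thm:max}
For linear motions, it is NP-hard to approximate the \kcmax{} within any factor smaller than $17/16$.
\end{thm}
\begin{proof}
Take a grid graph without $4$-cycles and with $3k$ vertices. Map the vertex $(i,j)$ to the trajectory $i+j(4t-2)$. If two vertices differ by $(i,j)$, their trajectories are at distance $\int_0^1|i+j(4t-2)|\,\mathrm{d}t$. Integrating against $1$ and against the sign of $4t-2$ shows that this is at least $\max(|i|,|j|)$. Adjacent vertices are at distance $1$, and vertices with $|i|=|j|=1$ are at distance $5/4$. All other pairs are at distance at least $2$.

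The diameter of three trajectories is half the sum of their three distances, because this holds for three positions at each time. So a connected triple has diameter at most $2$. In a disconnected triple, some vertex is adjacent to neither of the other two. If it is at distance $5/4$ from both, then the other two are at distance at least $2$. Otherwise, the three distances are at least $2$, $5/4$, and $1$. In both cases, the diameter is at least $17/8$.

If all triples among four vertices were connected, then the non-adjacent pairs would form a matching, and the four vertices would contain a $4$-cycle. So a cluster of diameter less than $17/8$ has at most three vertices, and is connected if it has three. Hence the optimum is at most $2$ if the graph has a partition into paths with three vertices, and at least $17/8$ otherwise.
\end{proof}

\section{Clusters that change smoothly}
\label{sec:smooth}

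We now let points change cluster, and require only that the spans have no jumps. A \emph{band} is the region between two continuous functions $\lambda\leq\rho$ on $[0,1]$, its left and right \emph{borders}, whose graphs lie in the union of the trajectories of $S$. A \emph{smooth $k$-clustering} is a list of $k$ bands that together contain all the trajectories. At each time, each point may belong to any band that contains it. The spans of an ordinary $k$-clustering, repeated if necessary, form a smooth $k$-clustering.

As in~\cite{FO15}, the \emph{holes} are the regions into which the trajectories divide the strip $0<t<1$. There are $\Oh(n^2)$ of them, for fixed $\mu$. Let $h_-$ and $h_+$ be the unbounded holes on the left and on the right. We write $h\to h'$ if, at some generic time, the hole $h'$ comes immediately to the right of $h$. Consider the following linear program, whose sum is over the bounded holes:
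\begin{equation}\label{eq:lp}
\begin{aligned}
\text{minimize}\quad & \textstyle\sum_h\area(h)\,\bigl(\alpha(h)-\beta(h)\bigr)\\
\text{subject to}\quad & \beta(h)\leq\alpha(h) &&\text{for all } h,\\
& \alpha(h)\leq\alpha(h'),\quad \beta(h)\leq\beta(h'),\quad \beta(h)+1\leq\alpha(h') &&\text{for } h\to h',\\
& \alpha(h_-)=\beta(h_-)=0,\quad \alpha(h_+)=\beta(h_+)=k.
\end{aligned}
\end{equation}
An integral linear program is also known for moving facilities on the line under a different objective~\cite{FKK19}.

\begin{thm}\label{thm:smooth}
For every fixed $\mu$, and with no condition on the meetings, a smooth $k$-clustering of minimum total area can be found in polynomial time. For $\mu\geq2$, this assumes exact arithmetic.
\end{thm}
\begin{proof}
Take a smooth $k$-clustering. Each hole lies entirely on one side of each border. Let $\alpha(h)$ and $\beta(h)$ be the numbers of left borders and of right borders to the left of $h$. Then $h$ lies in $\alpha(h)-\beta(h)$ bands, so the objective of~\eqref{eq:lp} is the total area. If $h\to h'$, then some band contains the trajectory between the two holes at the time in question. This band is counted by $\alpha(h')$ but not by $\beta(h)$, so $\beta(h)+1\leq\alpha(h')$. The other constraints are clear.

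Conversely, take an integral solution of~\eqref{eq:lp} and $1\leq j\leq k$. At a generic time, $\alpha$ is nondecreasing from left to right. So one trajectory separates the holes with $\alpha<j$ from those with $\alpha\geq j$. Let $\lambda_j(t)$ be its position. If $\lambda_j$ had a jump, some hole would lie to its left just before the jump and to its right just after it, or the reverse. This is impossible, so $\lambda_j$ extends to a continuous function. Define $\rho_j$ from $\beta$ in the same way. Since $\beta\leq\alpha$, we have $\lambda_j\leq\rho_j$.

The band between $\lambda_j$ and $\rho_j$ contains $h$ exactly when $\beta(h)<j\leq\alpha(h)$. So the total area of the bands equals the objective. At a generic time, the trajectory between consecutive holes $h\to h'$ lies in the band with $j=\beta(h)+1$. By continuity, the bands contain all the trajectories.

Every constraint of~\eqref{eq:lp} fixes a variable or bounds the difference of two variables by an integer. Hence the program is the dual of a minimum cost flow problem, and an integral optimum can be found in strongly polynomial time~\cite{Orl93}.
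\end{proof}

\section{Final comments}

For trajectories of bounded degree, one meeting per pair keeps the sum of the diameters tractable, and two meetings do not, unless $\mathrm{FPT}=\mathrm{W}[1]$. We made no attempt to reduce the exponent in Theorem~\ref{thm:main}. It is very large even for linear motions, and it grows with the degree. Our proof does not cover simple sets of unbounded degree, because Lemma~\ref{lemma:hierarchy} needs a bounded number of coordinates.

For quadratic motions, we proved a parameterized lower bound and not NP-hardness. The number of clusters in that reduction grows with the instance, and the size of the instance is exponential in the size of the grid. So a quasi-polynomial algorithm is not excluded. For the maximum diameter, the best approximation ratio remains to be determined, and we did not try to optimize the constant $17/16$. Points moving in the plane are not treated here.

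\end{document}
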